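\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par}

\title{\bf Sparse quantum restricted Boltzmann machines with bounded weights are universal at optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A neural-network wave function is useful only if the states of interest fit into a small network with moderate weights. Wu, Wei, Qin, Wen and Gao proposed a quantum restricted Boltzmann machine (QRBM) that is universal for quantum computation. Their argument needs couplings inside the visible layer, and both the number of nodes and the weights grow polynomially with the inverse error $1/\epsilon$. We remove all three costs. The output of any circuit with $n$ qubits and $L$ gates is represented with error $\epsilon$ by a machine of their form that is strictly bipartite, has constant degree and bounded real parameters, and has $\cO(n+L+\log(1/\epsilon))$ nodes. A uniform transverse field of any fixed strength suffices. We prove a matching lower bound for such machines when $L\le 2^n$ and $\epsilon\le1/L$. We also show that these machines and postselected circuits simulate each other with linear overhead.
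\end{quote}

The wave function of $n$ qubits has $2^n$ amplitudes, so any practical description of it must be compressed. Carleo and Troyer \cite{CT} showed that the restricted Boltzmann machine (RBM), a bipartite network of visible and hidden spins, compresses many ground states well. Its reach is limited, however. Gao and Duan \cite{GD} proved that it cannot efficiently represent all circuit outputs unless the polynomial hierarchy collapses, whereas a machine with two hidden layers and complex weights can. Rrapaj and Rule \cite{RR} obtained a universal deep machine with imaginary couplings, and Reinhart and De les Coves \cite{RD} extended the separation between shallow and deep classical models.

An alternative to depth is to make the nodes quantum \cite{Amin}. Wu et al.\ \cite{Wu} took up the question, which they trace to Melko et al.\ \cite{Melko}, whether a quantum RBM with one hidden layer is universal for quantum computation. They added $XX$, $YY$ and $ZZ$ couplings between visible nodes and called the result the 2-local QRBM (2L-QRBM). Their main theorem says that its trial states approximate the output of every circuit. The argument encodes the circuit in a ground state, using auxiliary clock qubits \cite{Aha} and perturbative gadgets \cite{KKR}. The number of qubits then grows polynomially with $1/\epsilon$, and the couplings grow at least as $\epsilon^{-3}$. The computation is carried by the added couplings, so the case of a bipartite machine is left open.

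Other encodings of circuits reduce some of these costs at the expense of others. Universal Hamiltonians can have bounded degree, but their couplings grow \cite{CMP,ZA}. Gadgets can have weak couplings, but then their degree grows \cite{CN}. Tensor networks of constant injectivity encode a noisy version of the circuit, which has to be protected by fault tolerance at polylogarithmic overhead \cite{ABN,HWM}.

In this paper we stay within the model of \cite{Wu} and set all couplings between visible nodes to zero. The remaining machine has three properties. (1) It is universal with constant degree, bounded parameters and $\cO(n+L+\log(1/\epsilon))$ nodes. (2) This size is optimal for such machines. (3) Its representational power is that of postselected circuits, with linear overhead in both directions. The proofs use neither a clock nor a spectral gap, and they do not depend on the argument of \cite{Wu}.

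\section*{Results}

\noindent\textbf{The sparse QRBM.}
The 2L-QRBM with $N$ visible and $M$ hidden nodes has the Hamiltonian
\begin{equation}\label{eq:H}
\cH(\bm\theta)=\sum_{i,t}b_i^tv_i^t+\sum_jm_jh_j^z+\sum_{i,j}W_{ij}v_i^zh_j^z+\sum_{i<k}\sum_tK^t_{ik}v_i^tv_k^t .
\end{equation}
Here $t\in\{x,y,z\}$, the operators $v_i^t$ and $h_j^z$ are Pauli matrices on visible and hidden qubits, and all parameters are real. Its trial state is the unit vector
\begin{equation}\label{eq:trial}
\ket{\Psi_v(\bm\theta)}\;\propto\;\bra{+}_h^{\otimes M}\,e^{\cH(\bm\theta)}\,\ket{+}^{\otimes(N+M)} .
\end{equation}
We call the machine \emph{$(D,B)$-sparse} if all $K^t_{ik}$ vanish, every node meets at most $D$ nonzero weights $W_{ij}$, and every parameter has modulus at most $B$.

A machine \emph{represents} an $n$-qubit state $\ket\alpha$ with error $\epsilon$ if
\[
\big\|\ket{\Psi_v(\bm\theta)}-\ket\alpha\otimes\ket J\big\|\le\epsilon
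\]
for some unit vector $\ket J$ on the other $N-n$ visible nodes. Such auxiliary visible nodes are also used in \cite{Wu}, as clock and gadget qubits, and Theorem 2 shows that a sparse machine needs them. They are never measured or postselected. Circuits start from $\ket0^{\otimes n}$ and consist of arbitrary one- and two-qubit unitaries.

\head{The sparse QRBM is universal with linear size.} Our main result is the following.

\head{Theorem 1.} \emph{For every $\beta>0$ there are constants $D,B,C$ with the following property. Let $\ket\alpha$ be the output of a circuit with $n$ qubits and $L$ gates, and let $0<\epsilon\le1/2$. Then $\ket\alpha$ is represented with error $\epsilon$ by a $(D,B)$-sparse QRBM with}
\[
N+M\le C\,\big(n+L+\log(1/\epsilon)\big).
\]
\emph{The state $\ket J$ is a product of single-qubit states, and the Hamiltonian has the form}
\begin{equation}\label{eq:form}
\cH=-\beta\sum_{i=1}^Nv_i^x+\beta v_N^y+\sum_ib_i^zv_i^z+\sum_jm_jh_j^z+\sum_{i,j}W_{ij}v_i^zh_j^z .
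\end{equation}
\emph{If $\ket\alpha$ has real amplitudes, the term $\beta v_N^y$ is not needed.}
\medskip

Thus a classical RBM energy, a uniform transverse field and one $y$-field are enough. Some $y$-field is necessary for complex targets, since otherwise the trial state is real. The sign of the transverse field also matters. If $\beta\le0$ and the $y$-field is absent, then $e^{\cH}$ has nonnegative entries. In that case $\langle v_1^x\rangle\ge0$, and even $\ket-$ cannot be represented with error below $1/2$.

Theorem 1 follows from Theorems 3--5 in Methods, which we now outline. The hidden nodes carry the sum over paths of the circuit. They can interact only through visible nodes, and a visible node normally keeps a record of its neighbours, which destroys interference. The main step is a fixed finite network that couples two hidden nodes and keeps \emph{exactly} no record (Theorem 3). From it we obtain every positive weight on a bounded number of hidden nodes (Theorem 4). A single ring of positive weights then produces all the zeros and signs of the circuit exactly, together with one unwanted term (Theorem 5). Each extra link of the ring shrinks that term by a constant factor. Since the whole circuit has only this one source of error, $\log(1/\epsilon)$ enters additively.

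\head{The size is optimal.} The next bound applies to all sparse machines, including those not of the form (\ref{eq:form}).

\head{Theorem 2.} \emph{Fix $D$ and $B$. Let $1\le L\le2^n$ and $0<\epsilon\le1/18$. There is a circuit with $n$ qubits and at most $L$ gates such that every $(D,B)$-sparse QRBM representing its output with error $\epsilon$ has}
\[
N=\Omega\!\left(n+L\,\frac{\log(1/\epsilon)}{\log(L/\epsilon)}+\log\frac1\epsilon\right).
\]

Theorem 1 is therefore optimal up to a constant factor when $\epsilon\le1/L$, and up to a factor $\cO(\log L)$ for larger $\epsilon$. The restriction $L\le2^n$ is natural, because $\cO(2^n)$ gates prepare every state \cite{Mot}.

\head{The representational power of the sparse QRBM.}
A postselected circuit ends by projecting some of its qubits onto $\ket0$. Suppose it has $n$ qubits in total, $L$ gates and success probability $p>0$. We call $n+L+\log(1/p)$ its \emph{cost}, and the normalized state of the remaining qubits its output.

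\head{Corollary 1.} \emph{The output of a postselected circuit of cost $S$ is represented with error $\epsilon$ by a $(D,B)$-sparse QRBM of the form (\ref{eq:form}) with $\cO(S+\log(1/\epsilon))$ nodes. Conversely, the trial state of any $(D,B)$-sparse QRBM with $S$ nodes is exactly the output of a postselected circuit of cost $\cO(S)$.}
\medskip

This is a counterpart of the duality between postselection and projected entangled pair states found by Schuch et al.\ \cite{SWVC}.

\head{Precision of the parameters.}
The construction relies on cancellations, so its parameters must be given accurately. At the price of a logarithmic factor in size, inverse polynomial accuracy is enough. A \emph{$\delta$-perturbation} changes each field and each nonzero weight by at most $\delta$.

\head{Corollary 2.} \emph{There is a constant $C'=C'(\beta)$ such that, in the setting of Theorem 1, the following hold.}

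\emph{(i) The machine of Theorem 1 has error at most $2\epsilon$ after any $(2^{-n-L}\epsilon)^{C'}$-perturbation.}

\emph{(ii) There is a $(D,B)$-sparse QRBM of the form (\ref{eq:form}) with $\cO((n+L)\log((n+L)/\epsilon))$ nodes that represents $\ket\alpha$ with error $\epsilon$ after any $(\epsilon/(n+L))^{C'}$-perturbation.}

\section*{Discussion}

We have shown that universality of the QRBM requires no couplings within a layer, no growing weights and no growing degree. The number of nodes is linear in the circuit size, with an additive logarithmic charge for accuracy. The auxiliary visible nodes play the part of the second hidden layer in a deep machine \cite{GD}. The difference is that they are not summed over, and they decouple from the output by interference alone.

These results concern representation and do not give an efficient preparation method. The projection of the hidden layer may succeed with exponentially small probability. Indeed, by Corollary 1 and the identity $\mathbf{PostBQP}=\mathbf{PP}$ \cite{Aar}, one should not expect an efficient method that prepares every sparse trial state. Our constants come from an existence argument, and we have not estimated them. It would be interesting to find the smallest possible degree, and to close the factor $\log L$ between Theorems 1 and 2 at constant error.

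\section*{Methods}

\noindent\textbf{The trial state as a sum of product states.}
Fix $\beta>0$. Constants may depend on $\beta$ but not on the circuit or on $\epsilon$. Write $X,Y,Z$ for the Pauli matrices. The operators $h_j^z$ commute with (\ref{eq:form}), so we may replace them by spins $h_j=\pm1$. Once these are fixed, the visible nodes are independent. A visible node in a total $z$-field of strength $z$ is in the state
\[
\phi(z)=e^{-\beta X+zZ}\ket+=f_+(z)\ket++f_-(z)\ket-,
\]
where
\begin{equation}\label{eq:f}
f_+(z)=\cosh r-\beta\,\frac{\sinh r}r,\qquad f_-(z)=z\,\frac{\sinh r}r,\qquad r=\sqrt{\beta^2+z^2}.
\end{equation}
Both functions are entire. On the real line $f_+$ is even and positive, and $f_-$ is odd. Put $u=f_-/f_+$. For the node with the $y$-field, $\phi$ is replaced by
\begin{equation}\label{eq:y}
\tilde\phi(z)=\frac{\sinh\tilde r}{\tilde r}\Big[(\tilde r\coth\tilde r-\beta)\ket++(z-i\beta)\ket-\Big],\qquad\tilde r=\sqrt{2\beta^2+z^2}.
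\end{equation}
With this convention the trial state is proportional to
\begin{equation}\label{eq:sum}
\sum_{h}e^{\sum_jm_jh_j}\bigotimes_{i}\phi\Big(b_i^z+\sum_jW_{ij}h_j\Big).
\end{equation}

\head{Gadgets.}
A \emph{gadget} is such a machine in which some hidden nodes are marked as \emph{terminals}. Its \emph{response} $\Phi(x)$ is the vector (\ref{eq:sum}) with the terminals fixed to the values $x$ and the other hidden nodes summed. If we glue gadgets along terminals, adding the biases of identified nodes, their responses are tensored. If we unmark a terminal, the response is summed over its value.

A gadget without a $y$-field \emph{realizes} a scalar function $F$ if $\Phi(x)=F(x)J$ for a nonzero product vector $J$ that does not depend on $x$. Realizable functions are closed under products, under positive rescaling and under summation over a variable. A bias realizes $e^{mx}$.

\head{Theorem 3.} \emph{For some $\mu>0$, both $e^{\mu x_1x_2}$ and $e^{-\mu x_1x_2}$ are realized by gadgets with two terminals.}
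\medskip

We need two lemmas. In the first, $\phi$ is regarded as a vector in $\R^2$.

\head{Lemma 3.1.} \emph{There are $0<z_-<z_+$ with $u(z_-)=u(z_+)>1$ and $u'(z_+)\ne0$. Define}
\[
V(a,t)=\big(\phi(a+t),\,\phi(z_-+t)\big)=\sum_{k\ge0}V_k(a)\,t^k\in\R^4 .
\]
\emph{Then the vectors $V_k(z_+)$ with $k\ge1$ span $\R^4$.}

\head{Proof.} By (\ref{eq:f}), as $z\to+\infty$,
\begin{equation}\label{eq:asym}
2e^{-z}\phi(z)=A_0+A_1/z+\cO(z^{-2}),\qquad A_0=(1,1),\quad A_1=(\beta^2/2-\beta,\ \beta^2/2).
\end{equation}
Hence $u(z)=1+\beta/z+\cO(z^{-2})$, and $u(w)>1$ for some $w>0$. Since $u(0)=0$, every value in $(1,u(w))$ is taken both in $(0,w)$ and in $(w,\infty)$. The analytic function $u$ has only countably many critical values. Any other value in this interval gives $z_-$ and $z_+$.

Suppose that $(\ell_+,\ell_-)\in\R^4$ is orthogonal to all $V_k(z_+)$ with $k\ge1$. Then $\ell_+\cdot\phi(z_++t)+\ell_-\cdot\phi(z_-+t)$ is constant in $t$. Put $\ell=e^{z_+}\ell_++e^{z_-}\ell_-$. Multiplying by $2e^{-t}$ and using (\ref{eq:asym}) gives
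\[
\ell\cdot A_0+\ell\cdot A_1/t=\cO(t^{-2})\qquad(t\to+\infty).
\]
The vectors $A_0,A_1$ are independent, so $\ell=0$. Since $\phi(-z)=(f_+(z),-f_-(z))$, the same argument for $t\to-\infty$ gives $e^{-z_+}\ell_++e^{-z_-}\ell_-=0$. As $z_+\ne z_-$, we get $\ell_+=\ell_-=0$. \done
\medskip

The second lemma concerns the field that shared hidden nodes exert on two visible nodes. Let $\pi=((m_j,\omega_j))_j$ be a finite list with $m_j\in\R$ and $\omega_j\in\R^2$. Let the spins $h_j$ be independent, with probabilities proportional to $e^{m_jh_j}$, and put
\[
(S_1,S_2)=\sum_j\omega_jh_j,\qquad c_{kl}(\pi)=\E[S_1^kS_2^l]-\E[S_1^k]\,\E[S_2^l].
\]

\head{Lemma 3.2.} \emph{Let $d\ge2$ and $\Lambda=\{(k,l):k,l\ge1,\ k+l\le d\}$. There is a list $\pi_0$ at which the map $c=(c_{kl})_{(k,l)\in\Lambda}$, defined on lists of the same length, vanishes and has surjective derivative.}

\head{Proof.} We first prove the statement for the mixed cumulants $\kappa=(\kappa_{kl})_{(k,l)\in\Lambda}$ of $(S_1,S_2)$. With $\gamma=\ln\cosh$ they are
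\[
\kappa(\pi)=\sum_j\Gamma(m_j,\omega_j),\qquad\Gamma(m,\omega)=\big(\gamma^{(k+l)}(m)\,\omega_1^k\omega_2^l\big)_{(k,l)\in\Lambda}.
\]

Every nonzero linear functional takes a negative value on the image of $\Gamma$. Indeed, its value is $\sum_{s=2}^d\gamma^{(s)}(m)P_s(\omega)$, where $P_s$ is homogeneous of degree $s$ and divisible by $\omega_1\omega_2$. Let $s$ be least with $P_s\ne0$. If the value were always nonnegative, scaling $\omega$ to zero would give $\gamma^{(s)}(m)P_s(\omega)\ge0$ for all $m$ and $\omega$. For $s=2$ this fails because $\gamma''>0$ and $\omega_1\omega_2$ changes sign. For $s\ge3$ it fails because $\gamma^{(s)}$ changes sign, being the derivative of a nonzero function that vanishes at $\pm\infty$.

This has two consequences. First, the convex cone generated by the image of $\Gamma$ lies in no half-space, so it is all of $\R^\Lambda$. Second, the partial derivatives of $\Gamma$, taken over all points, span $\R^\Lambda$. Otherwise some nonzero functional of $\Gamma$ would be constant, and hence zero because $\Gamma(m,0)=0$.

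Call a list \emph{regular} if the derivative of $\kappa$ is surjective there. The second consequence gives a regular list, and therefore a nonempty open set $\mathcal U$ of values attained at regular lists. Take $y\in\mathcal U$, and use the first consequence to write $-y=\sum_ia_i\Gamma(m_i,\omega_i)$ with $a_i\ge0$. For a large integer $T$,
\[
y_T=-T^{-1}\sum_i\lfloor Ta_i\rfloor\,\Gamma(m_i,\omega_i)\in\mathcal U .
\]
Concatenate $T$ copies of a regular list of value $y_T$ with $\lfloor Ta_i\rfloor$ copies of each $(m_i,\omega_i)$. The resulting list $\pi_0$ is regular, and $\kappa(\pi_0)=0$.

To pass to $c$, work with power series in $t_1,t_2$ modulo terms of degree above $d$. Put $\mathcal K=\sum_\Lambda\kappa_{kl}t_1^kt_2^l/(k!\,l!)$ and $\mathcal M=\E[e^{t_1S_1}]\,\E[e^{t_2S_2}]$. Then
\[
\sum_\Lambda c_{kl}\frac{t_1^kt_2^l}{k!\,l!}=\mathcal M\,(e^{\mathcal K}-1).
\]
At $\pi_0$ the right side vanishes and has differential $\mathcal M\,\mathrm d\mathcal K$. Multiplication by $\mathcal M$ is invertible on the multiples of $t_1t_2$, because $\mathcal M$ has constant term $1$. So the derivative of $c$ is surjective at $\pi_0$. \done

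\head{Proof of Theorem 3.}
By Lemma 3.1 there is a set $I$ of four positive integers such that $(V_k(z_+))_{k\in I}$ is a basis of $\R^4$. Put $d=2\max I$ and take $\pi_0$ from Lemma 3.2.

The gadget has two terminals $x_1,x_2$ and two visible nodes. It also has one internal hidden node for each entry of a list $\pi$ close to $\pi_0$. The $j$th of these has bias $m_j$, and its weights to the two visible nodes form the vector $\eta\omega_j$, where $\eta$ is small. Visible node $i$ has $b_i^z=(a_i+z_-)/2$ and is joined to terminal $i$ with weight $(a_i-z_-)/2$. Its field is thus $a_i+\eta S_i$ if $x_i=1$, and $z_-+\eta S_i$ if $x_i=-1$. Up to a positive constant, the four values of the response form the tensor
\begin{equation}\label{eq:T}
\E\big[V(a_1,\eta S_1)\otimes V(a_2,\eta S_2)\big]=\bar V_1\otimes\bar V_2+\Sigma,
\end{equation}
where
\[
\bar V_i=\E\,V(a_i,\eta S_i),\qquad\Sigma=\sum_{k,l\ge1}\eta^{k+l}c_{kl}(\pi)\,V_k(a_1)\otimes V_l(a_2).
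\]
Here $x_i$ selects one of the two halves of the $i$th copy of $\R^4$. Since $\phi$ is entire and $S_i$ takes finitely many values, all these expressions are analytic in the parameters.

\emph{Choice of $a_i$.} The two halves of $\bar V_i$ are parallel exactly when
\begin{equation}\label{eq:par}
\frac{\E f_-(a_i+\eta S_i)}{\E f_+(a_i+\eta S_i)}=\frac{\E f_-(z_-+\eta S_i)}{\E f_+(z_-+\eta S_i)} .
\end{equation}
At $\eta=0$ this reads $u(a_i)=u(z_-)$. Since $u'(z_+)\ne0$, the implicit function theorem gives an analytic solution $a_i(\eta,\pi)$ near $(0,\pi_0)$ with $a_i(0,\pi)=z_+$. With this choice $\bar V_i=(\rho_iJ_i,J_i)$, where $\rho_i>0$ and $J_i\ne0$ because $f_+>0$. Put $E_i=(\rho_iJ_i,-J_i)$.

\emph{Choice of $\pi$.} By Lemma 3.2, $c$ has an analytic right inverse near $0$ that sends $0$ to $\pi_0$. For small $\eta$ and small $y\in\R^{I\times I}$, use it to choose $\pi=\pi(\eta,y)$ with
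\begin{equation}\label{eq:c}
c_{kl}(\pi)=\begin{cases}\eta^{d-k-l}y_{kl},&k,l\in I,\\0,&\text{for all other }(k,l)\in\Lambda.\end{cases}
\end{equation}
The exponents are nonnegative, so $\pi(\eta,y)$ is analytic. The terms of $\Sigma$ with $k+l>d$ add up to $\eta^{d+1}R(\eta,y)$ with $R$ analytic. Therefore
\begin{equation}\label{eq:G}
\Sigma-\eta^{d+1}E_1\otimes E_2=\eta^d\Big[\sum_{k,l\in I}y_{kl}V_k(a_1)\otimes V_l(a_2)+\eta R-\eta E_1\otimes E_2\Big].
\end{equation}
At $\eta=0$ the bracket equals $\sum_{k,l\in I}y_{kl}V_k(z_+)\otimes V_l(z_+)$, which is an invertible linear function of $y\in\R^{16}$. By the implicit function theorem, the bracket vanishes at some $y(\eta)$ for every small $\eta$, with $y(\eta)\to0$ as $\eta\to0$. Fix one such $\eta\in(0,1)$ and put $\tau=\eta^{d+1}$.

Now (\ref{eq:T}) equals $\bar V_1\otimes\bar V_2+\tau E_1\otimes E_2$. In other words, the response is proportional to
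\[
(1+\tau x_1x_2)\,\rho_1^{x_1/2}\rho_2^{x_2/2}\;J_1\otimes J_2 .
\]
Giving terminal $i$ the bias $-\frac12\ln\rho_i$ realizes $1+\tau x_1x_2$. This is proportional to $e^{\mu x_1x_2}$ with $\mu=\operatorname{artanh}\tau$. Reversing the signs of the weight and the bias of one terminal realizes $e^{-\mu x_1x_2}$. \done
\medskip

With exact pair couplings available, we can generate higher interactions by the classical method of Younes \cite{You}; see also \cite{MR}. We include the proof because we have only one coupling strength and need uniform bounds.

\head{Theorem 4.} \emph{Fix $t$ and $R$. For every $P:\{\pm1\}^t\to[-R,R]$, the function $e^P$ is realized by a gadget whose number of nodes and whose parameters are bounded in terms of $t$, $R$ and $\beta$.}

\head{Proof.} Expand $P$ in the monomials $x_A=\prod_{i\in A}x_i$. Let $|A|=s\ge2$. Take a new hidden node with bias $m$, couple it to each $x_i$ with $i\in A$ by Theorem 3, and sum over it. This realizes $\exp\gamma(m+\mu\sum_{i\in A}x_i)$, where again $\gamma=\ln\cosh$. The exponent contains only monomials $x_{A'}$ with $A'\subseteq A$. The coefficient of $x_A$ is
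\[
\chi_s(m)=2^{-s}(\Delta^s\gamma)(m),\qquad\text{where }(\Delta F)(m)=F(m+\mu)-F(m-\mu).
\]
The function $\Delta^2\gamma$ is positive and vanishes at $\pm\infty$. If $F$ is nonzero and vanishes at $\pm\infty$, the same holds for $\Delta F$, because $F$ is not periodic. So the analytic function $\chi_s$ is not constant. Fix a compact interval of positive length on which $\chi_s'\ne0$.

Now take two such nodes with biases $m,m'$ in this interval, and reverse the sign of one coupling of the second node. The coefficient of $x_A$ becomes $\chi_s(m)-\chi_s(m')$, which ranges over a fixed neighbourhood of $0$. A bounded number of these pairs therefore produces any bounded coefficient of $x_A$. The coefficients of proper subsets of $A$ change by bounded amounts.

Treat the sets $A$ in order of decreasing size, each time supplying the coefficient that is still missing. Singletons are handled by biases, and the constant term is absorbed into $J$. \done
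\medskip

We next pass from positive weights to weights of either sign. The idea of keeping a sign in the $\ket-$ sector of an extra spin is familiar from stoquastic Hamiltonians \cite{JGL}. Here we spread that spin over a ring to keep the degree bounded, and we use the transverse field to favour the wanted sector. By Lemma 3.1 we can fix $w>0$ and $0<\xi<1$ with
\[
\lambda=\xi\,u(w)>1 .
\]

\head{Theorem 5.} \emph{Let $\mathcal G$ be a gadget with $s$ nodes, degree at most $2$, weights in $\{0,1\}$, and all $b_i^z=m_j=0$. Let $g_1,\dots,g_q$ be functions with values in $[-1,1]$, each depending on at most six hidden nodes, such that each hidden node is an argument of at most two of them. Let $\Phi_0$ be the response of $\mathcal G$, and let $\Phi_1$ be the same sum with the factor $\prod_ag_a$ inserted. For every $k\ge3$ there is a $(D,B)$-sparse gadget with the same terminals, with $\cO(s+q+k)$ nodes and with no additional $y$-field, whose response is}
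\begin{equation}\label{eq:ring}
c\,\Big[\Phi_1\otimes\ket-^{\otimes k}+\xi^{-q}\lambda^{-k}\,\Phi_0\otimes\ket+^{\otimes k}\Big]\otimes\ket J .
\end{equation}
\emph{Here $\ket J$ is a unit product vector, $c\ge e^{-\cO(q+k)}$, and $D,B$ depend only on $\beta$.}

\head{Proof.} Add $k$ hidden nodes $t_1,\dots,t_k$, and join each with weight $w$ to a new visible node of its own. Put $g_{q+j}=t_j$ and $Q=q+k$. Add further hidden nodes $\sigma_1,\dots,\sigma_Q$, and write $\sigma_{Q+1}=\sigma_1$. For each $a\le Q$, the function
\[
F_a=1+\xi\,g_a\,\sigma_a\sigma_{a+1}
\]
has at most eight arguments and takes values in $[1-\xi,1+\xi]$. Glue in a gadget from Theorem 4 that realizes it. Each hidden node belongs to at most two of these gadgets, so all degrees and parameters stay bounded.

Expand $\prod_aF_a$ and sum over $\sigma$. A set of edges of the ring contributes only if it meets every vertex an even number of times. It must then be empty or the whole ring, so
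\[
\sum_\sigma\prod_{a=1}^QF_a=2^Q\Big(1+\xi^{q+k}\prod_{a=1}^qg_a\prod_{j=1}^kt_j\Big).
\]
By the parities of $f_\pm$,
\[
\sum_{t=\pm1}\phi(wt)=2f_+(w)\ket+,\qquad\sum_{t=\pm1}t\,\phi(wt)=2f_-(w)\ket- .
\]
Hence the response is
\[
2^{Q+k}\Big[f_+(w)^k\,\Phi_0\otimes\ket+^{\otimes k}+\xi^{q+k}f_-(w)^k\,\Phi_1\otimes\ket-^{\otimes k}\Big]\otimes\bigotimes_aJ_a,
\]
where $J_a$ is the product vector of the gadget for $F_a$. This has the form (\ref{eq:ring}). Finally, the component of $F_aJ_a$ along $\ket{+\cdots+}$ is a sum of positive terms, each bounded below by a constant. So $\|J_a\|$ is bounded below, which gives the bound on $c$. \done

\head{Proof of Theorem 1 and Corollary 1.}
Consider a postselected circuit with $n$ qubits, $L$ gates and $n'$ output qubits. Let $\ket\psi=\sqrt p\,\ket\alpha$ be its unnormalized output. Theorem 1 is the case $n'=n$ and $p=1$.

\emph{A real circuit.} As usual \cite{BV}, add a flag qubit in the state $\ket0$, and replace each gate $G$ by the real orthogonal gate
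\[
\operatorname{Re}G\otimes I+\operatorname{Im}G\otimes(\ket1\bra0-\ket0\bra1)
\]
on at most three qubits. After postselection the state is $\operatorname{Re}\ket\psi\otimes\ket0+\operatorname{Im}\ket\psi\otimes\ket1$. The map $\ket x\mapsto i^x$ on the flag turns this into $\ket\psi$.

\emph{The sum over paths.} Give each wire segment of the real circuit a hidden node, and read its value as a bit. Give each gate a factor $g_a$ equal to its matrix element. Give each input and each postselected output the factor $\delta_{x,0}$.

\emph{Readout.} The vectors $\phi(1)$ and $\phi(-1)$ form a basis of $\R^2$. The vectors $\tilde\phi(-2),\tilde\phi(0),\tilde\phi(2)$ form a basis of the real vector space $\R\ket++\mathbb C\ket-$, by (\ref{eq:y}) and because $r\coth r$ is strictly increasing. So, for a small constant $c_0>0$, there are real functions $g,\tilde g$ of modulus at most $1$ with
\[
\sum_{t=\pm1}g(x,t)\,\phi(t)=c_0\ket x,\qquad\sum_{t,t'=\pm1}\tilde g(x,t,t')\,\tilde\phi(t+t')=c_0\,i^x\ket-\qquad(x=0,1).
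\]
For each output qubit, with last wire segment $x$, add a visible node, a hidden node $t$ joined to it with weight $1$, and the factor $g(x,t)$. For the flag, add the visible node with the $y$-field, two hidden nodes $t,t'$ joined to it with weight $1$, and the factor $\tilde g(x,t,t')$. If $\ket\psi$ is real, we may instead give the flag the factor $c_0\delta_{x,0}$ and omit these three nodes.

\emph{The error.} We have built a gadget without terminals, and a list of factors, that satisfy the hypotheses of Theorem 5 with $s,q=\cO(n+L)$. Summing over the wire segments multiplies the gates. Hence
\[
\Phi_1=c_0^{\,n'+1}\sqrt p\;\ket\alpha\otimes\ket-,\qquad\|\Phi_0\|\le e^{\cO(n+L)},
\]
with the factor $\ket-$ absent in the real case. In (\ref{eq:ring}), the norm of the second term is thus at most $e^{\cO(n+L)}p^{-1/2}\lambda^{-k}$ times that of the first. This ratio is at most $\epsilon/2$ for some
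\[
k=\cO\big(n+L+\log(1/p)+\log(1/\epsilon)\big).
\]
After normalization, the trial state is then within $\epsilon$ of $\ket\alpha$ tensored with a product state. This proves Theorem 1 and the first half of Corollary 1.

\emph{The converse.} For a sparse machine with $S$ nodes, write $\cH=\sum_i\cH_i+\sum_jm_jh_j^z$, where $\cH_i$ collects the terms that contain visible node $i$. These $S$ summands commute, have bounded norm and act on at most $D+1$ qubits each. The exponential of each, divided by a constant, is a contraction. It is therefore a block of a unitary on one more qubit, and is implemented exactly by $\cO(1)$ gates and one postselection. Adding Hadamard gates and postselecting the hidden nodes gives (\ref{eq:trial}). The unnormalized vector in (\ref{eq:trial}) has norm at least
\begin{equation}\label{eq:pos}
\bra+^{\otimes(N+M)}e^{\cH}\ket+^{\otimes(N+M)}\ge e^{-\|\cH\|},
\end{equation}
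so the success probability is at least $e^{-\cO(S)}$. \done

\head{Proof of Corollary 2.}
(i) A $\delta$-perturbation, with $\delta\le1$, of a sparse machine with $S$ nodes changes $e^{\cH}$ by at most $\delta e^{\cO(S)}$ in norm. By (\ref{eq:pos}), it changes the normalized trial state by at most $\delta e^{\cO(S)}$ as well. Now insert the bound on $S$ from Theorem 1.

(ii) Apply Theorem 5 separately to each input, each gate and each readout, with the adjacent wire segments as terminals. Each of these $T=\cO(n+L)$ pieces has $\cO(k)$ nodes. Regard its response as a linear map from its incoming wires to its outgoing wires and its visible nodes. Gluing the pieces and summing over the wires composes these maps. Each wire belongs to two pieces, so the glued machine is sparse; we take $D,B$ large enough to cover both constructions.

After rescaling, the first term of (\ref{eq:ring}) is the intended map tensored with a fixed unit vector. The intended maps are isometries, except for the readout of the flag, which has norm $\sqrt2$. The second term has norm $\cO(\lambda^{-k})$, because now $s,q=\cO(1)$. A $\delta$-perturbation adds at most $\delta e^{\cO(k)}$, by the lower bound on $c$. Here a change in the bias of a wire is charged to one of its two pieces.

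Choose $k=\cO(\log((n+L)/\epsilon))$, and then $C'$, so that each rescaled piece is within $\epsilon/(8T)$ of its intended map. The composition is then within $\sqrt2\,(e^{\epsilon/8}-1)\le\epsilon/2$ of a unit vector $\ket\alpha\otimes\ket J$. Normalizing gives error at most $\epsilon$. \done

\head{Proof of Theorem 2.}
It suffices to obtain each of the three terms from some circuit. The bound $N\ge n$ is immediate. Isolated hidden nodes do not affect the trial state, so we may assume $M\le DN$. Then $\|\cH\|=\cO(N)$.

For the last term take $\ket\alpha=\ket-\otimes\ket0^{\otimes(n-1)}$, which needs one gate. A trial state representing it has overlap at most $\epsilon$ with $\ket+^{\otimes N}$. By (\ref{eq:pos}), that overlap is at least $e^{-2\|\cH\|}$. Hence $N=\Omega(\log(1/\epsilon))$.

For the middle term we use two published facts. First, every $k$-qubit state is prepared by at most $C_02^k$ gates, where $C_0\ge1$ is an absolute constant \cite{Mot}. Second, $P\ge\nu$ real polynomials of degree at most $g$ in $\nu$ variables take at most $(8egP/\nu)^\nu$ sign patterns in $\{-,0,+\}^P$. This is Warren's theorem \cite{War} in the form given in \cite{Alon}.

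If $L<2C_0$, the bound $N\ge1$ suffices. Otherwise let $k\ge1$ be largest with $C_02^k\le L$. Then $k\le n$ and $d=2^k=\Theta(L)$. Suppose that every $k$-qubit state, padded with zeros to $n$ qubits, is represented with error $\epsilon$ using at most $N$ visible nodes. We may assume $N\le d$, since otherwise we are done. After adding isolated nodes, all these machines have $N$ visible and $DN$ hidden nodes. There are at most $(DN+1)^{DN}=d^{\cO(N)}$ possible graphs.

Fix a graph. As in (\ref{eq:sum}), the unnormalized trial state is a sum of product vectors, in which the factor of a visible node depends only on its neighbours. Treat as independent variables the numbers $e^{\pm m_j}$ and the real and imaginary coordinates of each of these factors, for each of the at most $2^D$ settings of the neighbours. This gives $\nu=\cO(N)$ real variables. Let $\varrho$ be the unnormalized reduced density matrix of the first $k$ qubits. Its entries are polynomials of degree $\cO(N)$ in these variables.

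Consider the $\cO(d^3/\epsilon)$ polynomials
\[
\operatorname{Re}\varrho_{xy}-t\operatorname{Tr}\varrho,\qquad\operatorname{Im}\varrho_{xy}-t\operatorname{Tr}\varrho,
\]
where $t$ runs over a grid of spacing $\epsilon/d$ covering $[-1,1]$. Repeat some of them, if necessary, to have at least $\nu$. Classify the machines by their graph and by the sign pattern of these polynomials. By Warren's theorem there are at most $(d/\epsilon)^{\cO(N)}$ classes.

Within a class, the matrices $\varrho/\operatorname{Tr}\varrho$ differ by at most $\sqrt2\,\epsilon$ in Frobenius norm. Each is within $2\epsilon$ of the projector onto its target, in trace norm and hence in Frobenius norm. The projectors onto two targets $\ket\alpha,\ket{\alpha'}$ of the same class are therefore within $6\epsilon$ of each other, so
\[
1-|\langle\alpha|\alpha'\rangle|^2\le18\epsilon^2\le\epsilon .
\]
For fixed $\ket\alpha$, the states $\ket{\alpha'}$ with $1-|\langle\alpha|\alpha'\rangle|^2\le\epsilon$ have Haar measure $\epsilon^{d-1}$. The classes cover all targets, so $(d/\epsilon)^{\cO(N)}\epsilon^{d-1}\ge1$. Taking logarithms gives $N=\Omega\big(d\log(1/\epsilon)/\log(d/\epsilon)\big)$, as required. \done

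\end{document}
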